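\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SER}{\mathrm{SER}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\mrank}{minrank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Strategic Equivalence to Rank-1 Bimatrix Games\\
Encodes Arbitrary Polynomial Equations}
\author{Claude}
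\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyman gave a fast algorithm for recognizing the bimatrix games that a positive
affine transformation turns into rank-1 games. This paper proves lower bounds
for the full notion of strategic equivalence, under which two games are
equivalent whenever they have the same Nash equilibria. From any system of
integer polynomial equations we construct, in polynomial time, an integer game
of rank at most 2 with the following property. For every subfield $K$ of the
reals, the game is equivalent to a rank-1 game with payoffs in $K$ if and only
if the system has a solution in $K$. All equilibria of the game are regular, and
the construction lists them. Equivalence to a real rank-1 game is therefore
$\exists\R$-hard to decide, and deciding equivalence to a rational rank-1 game is
computably equivalent to Hilbert's tenth problem over $\Q$. Granting a 2026
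preprint of Bhargava and Burungale, the rational problem is undecidable even for
games of one fixed size. Unconditionally, the equivalent rank-1 game may require
payoffs with exponentially many bits, or a field of exponential degree. In
contrast, equivalence to a rational zero-sum game is decidable.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium (NE) of a two-player game with payoff matrices $A$
and $B$ is PPAD-complete \cite{cdt}. Much effort has therefore gone into
identifying classes of games that are easier. One useful parameter is the
\emph{rank} of the game, which is the rank of $A+B$ \cite{kt}. Games of rank 0
are zero-sum and are solved by linear programming. Games of rank 1 are also
solvable in polynomial time \cite{adsul}, while games of rank 3 are PPAD-hard
\cite{mehta}.

The rank is not determined by the equilibria. Two games are \emph{strategically
equivalent} if they have the same set of NE, and a game of high rank may be
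strategically equivalent to a game of rank 1. Heyman \cite{heyman} showed how to
detect this when the equivalence comes from a positive affine transformation
(PAT) of the payoffs. His algorithm makes a few passes over the matrices and
solves one quadratic equation. He notes that other transformations may preserve
the equilibria of a particular game, and proposes developing the approach with
other notions of equivalence.

In this paper we ask what happens when the restriction to PATs is removed. We
show that the single quadratic equation is replaced by an arbitrary system of
polynomial equations. This happens already when the rank is to be lowered from 2
to 1, and even when all equilibria of the given game are known.

\subsection{Prior Work}

Moulin and Vial \cite{mv} characterized the games that a PAT makes zero-sum, and
Kontogiannis and Spirakis \cite{ks} gave an efficient test for them. Heyman
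\cite{heyman} treated rank 1, and Heyman and Gupta \cite{hg} used matrix pencils
to minimize the rank over all PATs. Tewolde and Conitzer \cite{tc} proved that,
among transformations acting on each payoff entry separately, only PATs preserve
the equilibria of every game. Their theorem leaves room for methods that exploit
the particular input game. Our lower bounds apply to all such methods.

The closest hardness result that we know of is due to Du \cite{du}: it is
coNP-hard to decide whether two given games have the same equilibria. That
problem is decidable, and no payoffs have to be found. Barman, Bhaskar, Echenique
and Wierman \cite{bbew1,bbew2} bound the rank needed to explain observed
equilibrium play. For instance, any consistent set of strict pure equilibria is
explained by a rank-1 game \cite{bbew1}. Our problem differs in that the whole
set of mixed equilibria must be reproduced, with none added.

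Polynomial equations are known to be encoded by the equilibria of games with
three or more players \cite{datta,bh}. This mechanism is not available for two
players, since the equilibria of a rational bimatrix game form a finite union of
rational polytopes. Polynomial equations are also encoded by rank minimization
over an affine space of matrices, as shown by Buss, Frandsen and Shallit
\cite{bfs}; see also Shitov \cite{shitov}. We reduce from that problem.

Our construction uses two earlier ideas about low-rank games. The first is that a
rank-1 game is a one-parameter family of zero-sum games together with a fixed
point condition on the parameter \cite{adsul}. Mehta \cite{mehta} used such
parameterized linear programs to build hard games. The second is that tangents to
a parabola produce rank-1 games with a chain of equilibria, as in the examples of
Theobald \cite{theobald}.

\subsection{Our Contribution}

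We show that lowering the rank of a game by strategic equivalence simulates rank
minimization over an affine space of matrices. The simulation preserves every
positive value of the minimum rank, and one game works for all subfields of $\R$
at once (Theorem~\ref{thm:main}).

For each fixed $k\geq1$, it follows that equivalence to a real game of rank at
most $k$ is $\exists\R$-hard to decide. With rational payoffs, the problem is
equivalent to Hilbert's tenth problem over $\Q$ (Theorem~\ref{thm:decision}).
Hilbert's problem was recently announced to be undecidable \cite{openai,bb}.
These sources are preprints, and only Corollary~\ref{cor:undecidable} depends on
them. We also give explicit games whose equivalent rank-1 games are all very
large, or all irrational (Theorem~\ref{thm:examples}). For $k=0$ the field plays
no role and the problem is decidable (Proposition~\ref{prop:zero}).

The main difficulty is to control every equilibrium. A fixed finite set of
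profiles must force the desired equations on any game that has them as
equilibria. Conversely, every solution of the equations, however large, must give
a low-rank game with exactly these equilibria.

\subsection{Notation}

We write $[a]=\{1,\dots,a\}$. Vectors are columns, $\one$ is the all ones vector,
and $e_j$ is a unit vector. The set of probability distributions on a finite set
$J$ is $\Delta_J$. For a vector $y$ and a set $V$ of indices,
$y(V)=\sum_{j\in V}y_j$. A vector is extended by zeros when its index set is
enlarged. Row $i$ and column $j$ of a matrix $C$ are $C_{(i)}$ and $C^{(j)}$. We
write $C\equiv C'$ if $C-C'=\one u^\T+v\one^\T$ for some vectors $u,v$. The letter
$K$ always denotes a subfield of $\R$, and an object is \emph{over $K$} if its
entries lie in $K$.

\section{Preliminaries}

In the bimatrix game $(A,B)$, mixed strategies $x$ and $y$ give the row player
$x^\T Ay$ and the column player $x^\T By$. The profile $(x,y)$ is an NE if every
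row in $\supp x$ is a best response to $y$ and every column in $\supp y$ is a best
response to $x$. The set of NE is $\Phi(A,B)$. Mixed strategies are always real,
whatever field the payoffs lie in.

\begin{definition}[{\cite[Definition 2]{heyman}}]
Two games with the same pure strategies are \emph{strategically equivalent} if
they have the same set of NE.
\end{definition}

\begin{definition}
A profile $(x,y)$ is \emph{balanced} in $(A,B)$ if $Ay$ is constant on $\supp x$
and $B^\T x$ is constant on $\supp y$. An NE $(x,y)$ is \emph{regular} if:
\begin{enumerate}[nosep]
\item the two supports have equal size and contain all pure best responses;
\item $y$ is the only real vector $y'$ that sums to 1, vanishes outside
$\supp y$, and has $Ay'$ constant on $\supp x$; and
\item the corresponding statement holds for $x$ and $B^\T$.
\end{enumerate}
\end{definition}

Every NE is balanced. For a fixed profile, being balanced is a homogeneous linear
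condition on $(A,B)$. We need two routine lemmas, which are proved in
Appendix~\ref{app:aux}. The first is the usual invariance under PATs.

\begin{lemma}\label{lem:pat}
Let $(A,B)$ and $C$ be over $K$, with $A+B\equiv C$. Then some game over $K$ with
payoff sum $C$ has the same NE, and the same regular NE, as $(A,B)$. For $K=\Q$
it is computable in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\Gamma$ be a rational game with $\Phi(\Gamma)=(\Delta_I\times\Delta_J)\cup\cE$,
where $\cE$ is a finite set of regular NE. Suppose that the set of best responses
to each column in $J$ is $I$, and that to each row in $I$ is $J$. From $\Gamma$
and $\cE$ one can compute in polynomial time a rational $\delta>0$ with the
following property.

Let $\Gamma'$ be a real game whose payoffs are within $\delta$ of those of
$\Gamma$, and in which every profile of $\cE$ is balanced. Let $\Gamma'_{I\times J}$
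be its subgame on $I\times J$. Then
$\Phi(\Gamma')=\Phi(\Gamma'_{I\times J})\cup\cE$. The profiles in $\cE$ and the
regular NE of the subgame are regular in $\Gamma'$.
\end{lemma}

\section{Problem Formulation and Main Results}

For a rational game $G$, let $\srank_K(G)$ be the least rank of a game over $K$
that is strategically equivalent to $G$. We study the following problem.
\begin{quote}
$\SER_k(K)$: given a rational game $G$, decide whether $\srank_K(G)\leq k$.
\end{quote}
Clearing denominators shows that asking for an equivalent rational game is the
same as asking for an integer one. For an affine space $\cN$ of real matrices,
let $\mrank_K(\cN)$ be the least rank of a matrix in $\cN$ over $K$.

\begin{theorem}\label{thm:main}
Let $\cN\subseteq\R^{a\times b}$ be an affine space given by rational linear
equations, and let a rational matrix $N_0\in\cN$ be given. One can compute in
polynomial time an integer game $G$, and the list of all its NE, such that:
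\begin{enumerate}
\item $G$ has rank at most $\max\{1,\rank N_0\}$, all its NE are regular, and its
number of strategies is bounded by a polynomial in $a$ and $b$.
\item For every real game $(A,B)$ strategically equivalent to $G$, there is an
$N\in\cN$ with $\rank N\leq\rank(A+B)$. Each entry of $N$ is a quotient of two
signed sums of four entries of $A$.
\item For every subfield $K$ of $\R$,
\[
\srank_K(G)=\max\{1,\mrank_K(\cN)\}.
\]
\end{enumerate}
\end{theorem}

Recall that solvability of a system of integer polynomial equations over $\R$ is
complete for the class $\exists\R\supseteq\mathrm{NP}$ \cite{scm}. Solvability
over $\Q$ is Hilbert's tenth problem over $\Q$.

\begin{theorem}\label{thm:decision}
Fix $k\geq1$. From a finite system $F$ of integer polynomial equations one can
compute in polynomial time an integer game $G$ of rank at most $k+1$, and the list
of its NE, all of which are regular, such that for every $K$
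\[
\srank_K(G)\leq k\iff F\text{ has a solution over }K.
\]
The problem $\SER_k(\R)$ is decidable and $\exists\R$-hard. The problem
$\SER_k(\Q)$ and Hilbert's tenth problem over $\Q$ have computable many-one
reductions to each other.
\end{theorem}

\begin{theorem}\label{thm:examples}
For each $d\geq1$ there are integer games $G_1,G_2,G_3$, of encoding length
polynomial in $d$, with the following properties.
\begin{enumerate}
\item $G_1$ has rank at most $2$ and is equivalent to a rational rank-$1$ game.
Every such game has a payoff with $\Omega(2^d)$ bits.
\item $G_2$ has rank $2$ and is equivalent to a real rank-$1$ game. The payoffs of
every such game generate a field of degree at least $2^d$ over $\Q$.
\item $\srank_\R(G_3)=1$ and $\srank_\Q(G_3)=d$.
\end{enumerate}
\end{theorem}

The undecidability of Hilbert's tenth problem over $\Q$ was announced in
\cite{openai}. We use the following stronger statement from the preprint of
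Bhargava and Burungale.

\begin{fact}[{\cite[Theorem A]{bb}}]\label{fact:bb}
There is a finite system of integer polynomial equations in variables
$t,z_1,\dots,z_l$ whose rational solutions project, on the coordinate $t$, exactly
onto $\mathbb{Z}$.
\end{fact}

\begin{cor}\label{cor:undecidable}
Granting Fact~\ref{fact:bb}, there are fixed $m$ and $n$ such that no algorithm
decides whether an integer $m\times n$ game of rank at most $2$, all of whose NE
are regular, is strategically equivalent to a rational rank-$1$ game. Moreover, no
computable function of the input length bounds the length of the shortest such
rank-$1$ game when one exists.
\end{cor}

The condition $k\geq1$ in Theorem~\ref{thm:decision} cannot be dropped.

\begin{prop}\label{prop:zero}
A rational game that is strategically equivalent to a real zero-sum game is
strategically equivalent to a rational zero-sum game. Hence $\SER_0(\Q)$ is
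decidable.
\end{prop}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, its consequences in
Section~\ref{sec:ser}, and Proposition~\ref{prop:zero} in Appendix~\ref{app:zero}.

\section{Proof of the Main Result}\label{sec:proof}

Fix a set $I$ of rows and a set $J$ of columns, which we call the \emph{core}. A
\emph{row test} is a triple $(i,i',\eta)$, where $i\neq i'$ lie in $I$ and
$\eta\in\Q^J$ sums to zero. A game $(A^\circ,B^\circ)$ on $I\times J$ \emph{passes}
it if $(e_i-e_{i'})^\T A^\circ\eta=0$. Similarly, a \emph{column test} is a triple
$(j,j',\xi)$, where $j\neq j'$ lie in $J$ and $\xi\in\Q^I$ sums to zero. It is
passed if $\xi^\T B^\circ(e_j-e_{j'})=0$.

Most of the proof consists in showing that tests can be enforced by equilibria
without raising a positive rank.

\begin{theorem}\label{thm:tests}
Given nonempty lists of row tests and column tests, one can compute in polynomial
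time strategy sets containing $I$ and $J$, and a finite set $\cE$ of rational
profiles outside $\Delta_I\times\Delta_J$, such that:
\begin{enumerate}
\item If every profile of $\cE$ is balanced in a real game, then its subgame on
$I\times J$ passes all tests.
\item Let $(A^\circ,B^\circ)$ be a game over $K$ on $I\times J$ that passes all
tests. Suppose that $A^\circ+B^\circ\equiv\sum_{l=1}^k r^l(c^l)^\T$, with $k\geq1$
and vectors $r^l,c^l$ over $K$. Then some game over $K$ of rank at most $k$ has
equilibrium set exactly $\Phi(A^\circ,B^\circ)\cup\cE$. Its NE are all regular if
those of $(A^\circ,B^\circ)$ are. For $K=\Q$ it is computable from these data in
polynomial time.
\end{enumerate}
The number of strategies is bounded by a polynomial in $|I|$, $|J|$ and the number
of tests.
\end{theorem}

We first build a game for the row tests, with zero payoffs on the core. We then
join it to the corresponding game for the column tests. Finally, we insert a small
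multiple of $(A^\circ,B^\circ)$ into the core.

\subsection{A Game That Enforces the Row Tests}\label{subsec:wing}

The idea is to make the column player follow a prescribed path $Y(\mu)$ as a
parameter $\mu$ grows. A test $(i,i',\eta)$ will correspond to four consecutive
equilibria on the path. All four use the rows $i$ and $i'$, and the third
difference of their column strategies is a multiple of $\eta$.

\paragraph{The path.}
Let the row tests be $(i_t,i_t',\eta_t)$ for $t\in[\tau]$, scaled so that the
entries of $\eta_t$ lie in $[-\frac12,\frac12]$. Put $S=6\tau+1$ and
$L=2(|I|+1)S^2$. Add the columns $V=\{o,o'\}\cup\{\pi_i:i\in I\}$. Define a vector
and linear forms on $\R^{J\cup V}$ by
\[
c=Le_o,\qquad f_i(y)=y(V)+Ly_{\pi_i}\quad(i\in I).
\]
For an integer $s$, let $T_s=\{i_t,i'_t\}$ if $6t-3\leq s\leq6t+1$ for some
$t\in[\tau]$, and let $T_s=\emptyset$ otherwise. Put $I_s=T_s\cap T_{s+1}$. Thus
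$I_s=\{i_t,i_t'\}$ for $6t-3\leq s\leq6t$, and $I_s$ is empty for all other $s$.
Let $\eta(s)=\eta_t$ if $s=6t+1$ with $t\in[\tau]$, and $\eta(s)=0$ otherwise.

Let $Y(1)$ be the uniform distribution on $J$. For $s=2,\dots,S$, define $Y(s)$ by
\[
Y(s)_j=\frac{1+\eta(s)_j}{2|J|}\quad(j\in J),\qquad
LY(s)_o=s+(-1)^s,\qquad
LY(s)_{\pi_i}=\begin{cases}s^2-\frac32&i\in T_s,\\[2pt] s^2-\frac52&i\notin T_s,\end{cases}
\]
and choose $Y(s)_{o'}$ so that the total mass on $V$ is $\frac12$. By the choice of
$L$, all coordinates are positive. Extend $Y$ to a map $\R\to\Delta_{J\cup V}$ by
linear interpolation, keeping it constant for $\mu\leq1$ and for $\mu\geq S$.

Let $W_s=[s,s+1]$ for $1\leq s<S$, and $W_S=[S,\infty)$. Let $Y_s$ be the affine
map on $\R$ that agrees with $Y$ on $W_s$, and let $Y_s'$ be its derivative. We
have $c^\T Y(s)-s=(-1)^s$ for $s\in[S]$, and $S$ is odd. Therefore, for $\mu\geq1$,
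\begin{equation}\label{eq:fixed}
c^\T Y(\mu)=\mu\iff\mu=s+\tfrac12\text{ for some }s\in[S-1].
\end{equation}
For $s\in[S-1]$ put $y^s=Y(s+\frac12)$. This strategy has full support on $J\cup V$.

\paragraph{The value along the path.}
Put $H_0=0$ and $H_s(\mu)=(2s+1)\mu-s(s+1)-1$ for $s\in[S]$. Let
$H=\max_{0\leq s\leq S}H_s$. We have $H_1-H_0=3(\mu-1)$ and $H_s-H_{s-1}=2(\mu-s)$
for $s\geq2$. Hence $H=0$ for $\mu\leq1$, $H=H_s$ on $W_s$, $H(s)=s^2-1$ for
$s\in[S]$, and
\begin{equation}\label{eq:gap}
H(\mu)-H_s(\mu)\geq2\dist(\mu,W_s)\qquad(s\in[S],\ \mu\in\R).
\end{equation}
For $2\leq s\leq S$, the number $f_i(Y(s))$ is $H(s)$ if $i\in T_s$ and $H(s)-1$
otherwise. Also $f_i(Y(1))=0=H(1)$ and $T_2=\emptyset$. Interpolation gives
\begin{equation}\label{eq:core}
f_i(Y(\mu))\leq H(\mu)\text{ for all }\mu,\qquad
f_i(y^s)=H(s+\tfrac12)\iff i\in I_s.
\end{equation}

\paragraph{The new rows.}
For each $s\in[S]$, add a set $P_s$ of rows. It has one row $(s,j)$ for each column
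$j\in(J\cup V)\setminus\{\pi_i:i\in I_s\}$. Let $P=\bigcup_sP_s$. Attach to these
rows the linear forms
\[
g_{s,j}(y)=y_j\quad(j\neq o'),\qquad
g_{s,o'}=-\sum_{(s,j)\in P_s,\ j\neq o'}g_{s,j}-\sum_{i\in I_s}f_i.
\]
Choose a rational $\varepsilon>0$ of polynomial bit length such that, for each of
the forms $g=g_{s,j}$, each $s'\in[S]$ and each $j'\in J$,
\begin{equation}\label{eq:eps}
\varepsilon|g(Y'_{s'})|\leq\tfrac12,\qquad
\varepsilon|g(e_{j'}-Y_{s'}(0))|\leq\tfrac12.
\end{equation}
For each row $\rho\in I\cup P$ define a linear form $\lambda_\rho$ and an affine
function $\varphi_\rho$ by
\begin{align*}
\lambda_i&=f_i,&\varphi_i(y,\mu)&=\lambda_i(y)&&(i\in I),\\
\lambda_\rho&=\varepsilon g_{s,j},&
\varphi_\rho(y,\mu)&=H_s(\mu)+\lambda_\rho(y-Y_s(\mu))&&(\rho=(s,j)\in P).
\end{align*}
The \emph{row wing} is the game on $(I\cup P)\times(J\cup V)$ with payoffs
\[
A_{\rho j}=\varphi_\rho(e_j,c_j),\qquad B_{\rho j}=-\lambda_\rho(e_j).
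\]
For $s\in[S]$, let $x^s$ be the distribution on $P_s\cup I_s$ with weights
proportional to $1$ on $P_s$ and to $\varepsilon$ on $I_s$.

\begin{lemma}\label{lem:wing}
The row wing has the following properties.
\begin{enumerate}
\item $A=B=0$ on $I\times J$. On $I\times V$ we have $A\geq1$ and $B\leq-1$. On
$P\times J$ we have $A\leq-1$.
\item $A+B=rc^\T+v\one^\T$, where $r$ and $v$ vanish on $I$, and $r>0$ on $P$.
\item Its NE are the profiles in $\Delta_I\times\Delta_J$ and the profiles
$(x^s,y^s)$ for $s\in[S-1]$. The latter are regular.
\item If all $(x^s,y^s)$ are balanced in some real game, then the core of that
game passes all row tests.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The claims for rows in $I$ follow from the definition of $f_i$. For
$\rho\in P_s$ and $j\in J$ we have $c_j=0$, so \eqref{eq:eps} gives
$A_{\rho j}\leq H_s(0)+\frac12\leq-1$.

(2) Write $\varphi_\rho(y,\mu)=\lambda_\rho(y)+r_\rho\mu+v_\rho$. For $\rho\in P_s$
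we have $r_\rho=2s+1-\lambda_\rho(Y_s')>0$.

(3) We begin with three observations. First, fix $s\in[S]$. For $i\in I_s$, the
affine functions $f_i(Y_s(\mu))$ and $H_s(\mu)$ agree at $s$ and $s+1$, and hence
everywhere. Together with the definition of $g_{s,o'}$, this gives
\begin{equation}\label{eq:level}
\varphi_\rho(y,\mu)=H_s(\mu)+\lambda_\rho(y-Y_s(\mu))\quad(\rho\in P_s\cup I_s),
\qquad\sum_\rho x^s_\rho\lambda_\rho=0.
\end{equation}

Second, the forms $\lambda_\rho$ with $\rho\in P_s\cup I_s$ span the dual of
$D=\{w\in\R^{J\cup V}:\one^\T w=0\}$. Indeed, suppose that they all vanish at
$w\in D$. Then $w$ is supported on $\{o'\}\cup\{\pi_i:i\in I_s\}$, so $w(V)=0$.
Thus $Lw_{\pi_i}=f_i(w)=0$ for $i\in I_s$, and $w=0$.

Third, let $\rho\in P_s$. The function $\lambda_\rho(Y(\mu)-Y_s(\mu))$ vanishes on
$W_s$ and is $1$-Lipschitz by \eqref{eq:eps}. So \eqref{eq:gap} gives
\begin{equation}\label{eq:private}
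\varphi_\rho(Y(\mu),\mu)\leq H(\mu)-\dist(\mu,W_s).
\end{equation}

Now let $(x,y)$ be an NE, and fix $\mu=c^\T y$. Then
$(Ay)_\rho=\varphi_\rho(y,\mu)$. With $\mu$ held fixed, the sum
$x^\T By'+\sum_\rho x_\rho\varphi_\rho(y',\mu)$ does not depend on $y'$. Hence
$(x,y)$ is a saddle point of the zero-sum game
$(x',y')\mapsto\sum_\rho x'_\rho\varphi_\rho(y',\mu)$, and $y$ minimizes
$\max_\rho\varphi_\rho(\cdot,\mu)$ over $\Delta_{J\cup V}$. Comparing $y$ with
$Y(\mu)$ by \eqref{eq:core} and \eqref{eq:private}, we obtain
\begin{equation}\label{eq:below}
\varphi_\rho(y,\mu)\leq H(\mu)\quad\text{for all rows }\rho.
\end{equation}
If $\mu<1$, then $f_i(y)\leq0$, so $y\in\Delta_J$. By (1), $x\in\Delta_I$.

Otherwise $\mu\in W_s$ for some $s$. By \eqref{eq:level} and \eqref{eq:below}, the
numbers $\lambda_\rho(y-Y(\mu))$ for $\rho\in P_s\cup I_s$ are nonpositive and have
$x^s$-average zero. They are therefore all zero, and the second observation gives
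$y=Y(\mu)$. By \eqref{eq:fixed}, $s<S$ and $y=y^s$. By \eqref{eq:core},
\eqref{eq:level} and \eqref{eq:private}, the best responses to $y^s$ are exactly
$P_s\cup I_s$. Since $y^s$ has full support, $\sum_\rho x_\rho\lambda_\rho$ vanishes
on $D$. There are $|P_s\cup I_s|=|J\cup V|=\dim D+1$ forms, and they span the dual
of $D$. So their restrictions to $D$ have only one linear dependence up to scale,
and $x=x^s$.

Conversely, the profiles in $\Delta_I\times\Delta_J$ are NE by (1). Each
$(x^s,y^s)$ is an NE because the best responses to $y^s$ are $P_s\cup I_s$ and
$B^\T x^s=0$.

Of the conditions for regularity, only the uniqueness of $y^s$ remains. Let a real
vector $y$ sum to 1, with $Ay$ constant on $P_s\cup I_s$, and put $\mu=c^\T y$. By
\eqref{eq:level}, the constant is $H_s(\mu)$, so $y=Y_s(\mu)$. The affine function
$c^\T Y_s(\mu)-\mu$ has $s+\frac12$ as its only root. Hence $y=y^s$.

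(4) Fix $t$, and let $6t-3\leq s\leq6t$. Put $\kappa_s=\frac12$ if $s=6t$, and
$\kappa_s=0$ otherwise. Then
\begin{equation}\label{eq:mid}
y^s_j=\frac{1+\kappa_s(\eta_t)_j}{2|J|}\quad(j\in J),\qquad y^s(V)=\tfrac12.
\end{equation}
Moreover, $Ly^s_o=s+\frac12$. The number $Ly^s_{\pi_i}$ is $s^2+s-1$ for
$i\in\{i_t,i_t'\}$ and $s^2+s-2$ for other $i$. Thus, on these four values of $s$,
each coordinate in $V$ is a polynomial in $s$ of degree at most 2. It follows that
\[
y^{6t}-3y^{6t-1}+3y^{6t-2}-y^{6t-3}=\frac{\eta_t}{4|J|}.
\]
Rows $i_t$ and $i_t'$ lie in $\supp x^s$ for all four values of $s$. If these
profiles are balanced in $(A',B')$, then $(e_{i_t}-e_{i_t'})^\T A'$ annihilates the
four vectors $y^s$, and hence $\eta_t$.
\end{proof}

\subsection{Joining the Row Tests and the Column Tests}

Exchanging the players in Subsection~\ref{subsec:wing} gives a \emph{column wing}
for the column tests. Its strategy sets are $I\cup R$ and $J\cup Q$, where the new
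rows $R$ play the role of $V$ and the new columns $Q$ play the role of $P$. It has
$B\geq1$ and $A\leq-1$ on $R\times J$, and $B\leq-1$ on $I\times Q$. Its payoff sum
is $r'(c')^\T+\one u^\T$. Here $r'\geq0$ is supported on $R$, the vectors $c'$ and
$u$ are supported on $Q$, and $c'>0$ on $Q$. Let $\cE$ consist of the profiles
$(x^s,y^s)$ and their counterparts in the column wing.

We define a game $\Gamma=(A,B)$ with rows $I\cup P\cup R$ and columns
$J\cup V\cup Q$. Let $\Omega\geq1$ be an integer bounding the absolute values of
all payoffs in both wings. For a positive integer $M$, put
\[
r^0=r-r'/M,\qquad c^0=c-Mc',\qquad C=r^0(c^0)^\T+v\one^\T+\one u^\T.
\]
The wings overlap only in the core, where both are zero. On each wing, $C$ is the
payoff sum of that wing. Let $\Gamma$ agree with the two wings, and put $A=B=C/2$
on the remaining blocks $P\times Q$ and $R\times V$.

On $R\times V$ we have $C=-r'c^\T/M\leq0$. On $P\times Q$ we have
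$C_{pq}=-Mr_pc'_q+v_p+u_q$. Choose $M$, of polynomial bit length, so that
$C/2\leq-8\Omega^2$ on $P\times Q$. By construction,
\begin{equation}\label{eq:base}
A+B\equiv r^0(c^0)^\T,\qquad r^0=0\text{ on }I,\qquad c^0=0\text{ on }J.
\end{equation}

\begin{lemma}\label{lem:glue}
The game $\Gamma$ and the set $\cE$ satisfy the hypotheses of
Lemma~\ref{lem:stable}.
\end{lemma}

\begin{proof}
For all $i\in I$, $p\in P$ and $\rho\in R$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $A_{(\rho)}-A_{(i)}\leq-1$ on $J\cup V$.
\item $A_{(p)}-A_{(i)}\leq-1$ on $J\cup Q$.
\item $(A_{(p)}-A_{(i)})+3\Omega(A_{(\rho)}-A_{(i)})<0$ in every column.
\end{enumerate}
Statements (a) and (b) follow from the payoff bounds above and in
Lemma~\ref{lem:wing}(1). The vector in (c) is negative on $J$, at most
$2\Omega-3\Omega$ on $V$, and at most $-7\Omega^2+6\Omega^2$ on $Q$. Symmetrically,
for all $j\in J$, $q\in Q$ and $j'\in V$:
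\begin{enumerate}[label=(\alph*$'$),nosep]
\item $B^{(j')}-B^{(j)}\leq-1$ on $I\cup R$.
\item $B^{(q)}-B^{(j)}\leq-1$ on $I\cup P$.
\item $(B^{(q)}-B^{(j)})+3\Omega(B^{(j')}-B^{(j)})<0$ in every row.
\end{enumerate}

Let $(x,y)$ be an NE of $\Gamma$. If $y(Q)=0$, then $x(R)=0$ by (a), so $(x,y)$ is
an NE of the row wing. If $x(P)=0$, then it is an NE of the column wing by (a$'$).
Suppose that $x(P)>0$ and $y(Q)>0$. By (c$'$), a column of $Q$ and a column of $V$
cannot both be best responses. So $y(V)=0$, and (b) contradicts $x(P)>0$. Thus
$\Phi(\Gamma)\subseteq(\Delta_I\times\Delta_J)\cup\cE$.

By (a) and (b), the best responses to each column in $J$ are exactly $I$. The same
holds with the players exchanged, so $\Delta_I\times\Delta_J\subseteq\Phi(\Gamma)$.
At $(x^s,y^s)$, no row of $R$ is a best response, by (a). All columns of $J\cup V$
earn the same against $x^s$, so (c$'$) shows that every column of $Q$ earns
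strictly less. Hence $(x^s,y^s)$ is a regular NE of $\Gamma$. The profiles from the
column wing are handled symmetrically.
\end{proof}

\subsection{Inserting a Game into the Core}

To change the core without raising the rank, we must also change the payoff sum
outside the core. The next lemma divides any such change between the two players
so that $\cE$ remains balanced.

\begin{lemma}\label{lem:split}
Let $(A^\circ,B^\circ)$ pass all tests. Let $E$ be any matrix of the size of
$\Gamma$ that equals $A^\circ+B^\circ$ on $I\times J$. There is a game $(U,U')$ with
$U+U'\equiv E$, whose core is $(A^\circ,B^\circ)$, and in which every profile of
$\cE$ is balanced. If the data are over $K$, so is $(U,U')$. For $K=\Q$ it is
computable in polynomial time.
\end{lemma}

\begin{proof}
We proceed in three steps.

\emph{Step 1.} Choose $U+U'=E$ as follows. On the core use $(A^\circ,B^\circ)$. For
$i\in I$ and $j\in V$, let $U_{ij}$ be minus the average of row $i$ of $A^\circ$.
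For $\rho\in R$ and $j\in J$, let $U'_{\rho j}$ be minus the average of column $j$
of $B^\circ$. On all other cells put $U=U'=E/2$. If $I_s=\{i_t,i_t'\}$, then
\eqref{eq:mid} gives
\[
(Uy^s)_i=\frac{\kappa_s}{2|J|}(A^\circ\eta_t)_i\qquad(i\in I_s).
\]
Since test $t$ is passed, $Uy^s$ is constant on $I_s$. The symmetric statement
holds in the column wing.

\emph{Step 2.} For each $s\in[S-1]$ let $\rho=(s,o')$. For each $j\in J\cup V$,
subtract $\big((x^s)^\T U'\big)_j/x^s_\rho$ from $U'_{\rho j}$ and add the same
amount to $U_{\rho j}$. Now $(x^s)^\T U'$ vanishes on $J\cup V$, and $U+U'$ is
unchanged. Do the same in the column wing with the players exchanged.

\emph{Step 3.} For each $s\in[S-1]$ and each $\rho\in P_s$, add a constant to the
whole row $\rho$ of $U$. Choose it so that $(Uy^s)_\rho$ equals the value of $Uy^s$
on $I_s$, or zero if $I_s$ is empty. Symmetrically, add constants to the columns of
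$U'$ in $Q$. Afterwards $U+U'\equiv E$.

In Steps 2 and 3, the changes made for $(x^s,y^s)$ lie in the rows $P_s$, which no
other profile of $\cE$ uses. The changes made for a profile of the column wing
likewise lie in columns that no other profile uses. So every profile of $\cE$ is
balanced at the end, and the core is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Take the strategy sets of $\Gamma$ and the set $\cE$ above. The size and time
bounds are clear from the construction. Part 1 is Lemma~\ref{lem:wing}(4), applied
to both wings.

For part 2, write
$A^\circ+B^\circ=\sum_{l=1}^kr^l(c^l)^\T+\one(u^\circ)^\T+v^\circ\one^\T$. Extend
$r^l,c^l,u^\circ,v^\circ$ by zeros, and form the full-size matrices
\[
E_1=r^0(c^1)^\T+r^1(c^0)^\T,\qquad
E_2=\sum_{l=1}^kr^l(c^l)^\T+\one(u^\circ)^\T+v^\circ\one^\T.
\]
By \eqref{eq:base}, $E_1$ vanishes on the core. Apply Lemma~\ref{lem:split} to the
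zero game and $E_1$, obtaining $(U_1,U_1')$. Apply it to $(A^\circ,B^\circ)$ and
$E_2$, obtaining $(U_2,U_2')$. For rational $\sigma>0$ put
\[
\Gamma'=\Gamma+\sigma(U_1,U_1')+\sigma^2(U_2,U_2').
\]
This game is over $K$, its core is $\sigma^2(A^\circ,B^\circ)$, and every profile of
$\cE$ is balanced in it. Choose $\sigma$ so small that $\Gamma'$ is within the
distance $\delta$ of Lemma~\ref{lem:stable} from $\Gamma$. For $K=\Q$, polynomially
many bits suffice. By Lemmas~\ref{lem:stable} and~\ref{lem:glue},
$\Phi(\Gamma')=\Phi(A^\circ,B^\circ)\cup\cE$, with the stated regularity. Up to
$\equiv$, the payoff sum of $\Gamma'$ is
\[
(r^0+\sigma r^1)(c^0+\sigma c^1)^\T+\sigma^2\sum_{l=2}^kr^l(c^l)^\T,
\]
which has rank at most $k$. Lemma~\ref{lem:pat} completes the proof.
\end{proof}

\subsection{Encoding an Affine Space of Matrices}

A test compares only two rows and is homogeneous. To express arbitrary affine
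equations, we copy all matrix entries into one row $*$. We also use the absence of
a certain equilibrium to obtain a nonzero unit.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After redundant equations are removed, $\cN$ is defined by at most $ab$ equations
of the form $\sum_{i,j}w_{ij}N_{ij}=w_0$. Let
\[
I=\{0,*\}\cup[a],\qquad J=\{0,*\}\cup[b]\cup([a]\times[b]).
\]
For a matrix $Z$, write $\bar Z_{ij}=Z_{ij}-Z_{i0}-Z_{0j}+Z_{00}$. This is the
normalization used in \cite{heyman}. It consists of row and column operations, so
$\rank\bar Z\leq\rank Z$. For all $i\in[a]$ and $j\in[b]$, and for each defining
equation of $\cN$, impose
\begin{equation}\label{eq:tests}
\bar A_{ij}=\bar A_{i,(i,j)}=\bar A_{*,(i,j)},\qquad
\sum_{i\in[a],\,j\in[b]}w_{ij}\bar A_{*,(i,j)}=w_0\bar A_{**},\qquad
\bar B_{ij}=0.
\end{equation}
These conditions are the row tests
\[
(i,0,e_j-e_{(i,j)}),\qquad(i,*,e_{(i,j)}-e_0),\qquad
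\Big(*,0,\sum_{i,j}w_{ij}(e_{(i,j)}-e_0)-w_0(e_*-e_0)\Big),
\]
and the column tests $(j,0,e_i-e_0)$. Let $\cE$ be the set given by
Theorem~\ref{thm:tests}. Put $h=\frac12(e_0+e_*)$ and
\[
\Phi^*=\cE\cup\{(e_0,e_0),(e_*,e_*),(h,h)\}.
\]

\emph{From a matrix to a game.} Let $N\in\cN$ be over $K$, and put
$k=\max\{1,\rank N\}$. Write $N=\sum_{l=1}^kr^l(c^l)^\T$ over $K$. Extend these
vectors to $I$ and $J$ by zeros, except that $r^1_*=1$ and $c^1_*=2$. Let
$C^\circ=\sum_lr^l(c^l)^\T$ be the resulting matrix on $I\times J$. Define $X$ on
$I\times J$ by
\[
X_{ij}=X_{i,(i,j)}=X_{*,(i,j)}=N_{ij}\quad(i\in[a],\ j\in[b]),\qquad X_{**}=1,
\]
with all other entries zero. Put
\[
A^\circ=X-v\one^\T,\qquad B^\circ=C^\circ-X-\one u^\T.
\]
Here $v_0=u_0=0$ and $v_*=u_*=\frac12$. The other coordinates of $u$ and $v$ equal
an integer exceeding all entries of $X$ and $C^\circ-X$.

Both $X$ and $C^\circ$ vanish in row 0 and column 0. So $\overline{A^\circ}=X$ and
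$\overline{B^\circ}=C^\circ-X$, and \eqref{eq:tests} holds. Also
$A^\circ+B^\circ\equiv C^\circ$. For each player, strategy 0 earns zero and strictly
dominates every strategy outside $\{0,*\}$. In the remaining $2\times2$ game, row
$*$ earns $y_*-\frac12$ and column $*$ earns $x_*-\frac12$. Hence the NE of
$(A^\circ,B^\circ)$ are $(e_0,e_0)$, $(e_*,e_*)$ and $(h,h)$, and all three are
regular. Theorem~\ref{thm:tests}(2) gives a game over $K$ of rank at most $k$ whose
equilibrium set is $\Phi^*$ and whose NE are all regular.

Let $G$ be the game obtained in this way from $N_0$, with both payoff matrices
multiplied by a common denominator. This proves part 1. Since $\Phi^*$ does not
depend on $N$, it also proves the inequality $\leq$ in part 3.

\emph{From a game to a matrix.} Let $(A,B)$ be any real game with
$\Phi(A,B)=\Phi^*$. By Theorem~\ref{thm:tests}(1), it satisfies \eqref{eq:tests}.

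We claim that $\bar A_{**}\neq0$. Put $d_j=A_{*j}-A_{0j}$, so that
$\bar A_{**}=d_*-d_0$. Since $(h,h)$ is an NE, $d_0+d_*=0$. If $\bar A_{**}=0$, then
$d_0=0$. Row 0 is a best response to $e_0$, so in that case $h$ is one too. Column 0
is a best response to $h$, because $(h,h)$ is an NE. Thus $(h,e_0)$ would be an NE.
It does not belong to $\Phi^*$, which proves the claim.

Put $N_{ij}=\bar A_{ij}/\bar A_{**}$ for $i\in[a]$ and $j\in[b]$. By
\eqref{eq:tests}, $N\in\cN$, and $\bar A_{**}N$ is a submatrix of $\overline{A+B}$.
Hence $\rank N\leq\rank(A+B)$, which proves part 2. If $(A,B)$ is over $K$, so is
$N$. Finally, $\rank(A+B)\geq1$, because a zero-sum game has a convex equilibrium
set and $\Phi^*$ is not convex. This proves the inequality $\geq$ in part 3.
\end{proof}

\section{Complexity of Recognizing Strategically Equivalent Rank-1 Games}
\label{sec:ser}

We now apply Theorem~\ref{thm:main} to particular affine spaces. The encoding of
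equations by matrices is a standard one, in the spirit of \cite{bfs}. We give it in
full because we need a rational point of small rank.

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
Introduce variables for intermediate products. This turns $F$ into rational linear
equations together with equations
\begin{equation}\label{eq:products}
z_{\alpha_t}z_{\beta_t}=z_{\gamma_t}\qquad(t\in[d]),
\end{equation}
without changing its solvability over any $K$. If the linear equations are
inconsistent, replace the system by $z_1z_1=z_2$, $z_2=-1$, which also has no real
solution.

Let $\cN_F$ consist of the matrices $N$ with rows and columns $0,\dots,d$ such that
\[
N_{00}=1,\qquad N_{t0}=z_{\alpha_t},\qquad N_{0t}=z_{\beta_t},\qquad
N_{tt}=z_{\gamma_t}\qquad(t\in[d])
\]
for some solution $z$ of the linear equations. Gaussian elimination gives rational
equations for $\cN_F$. If $N$ is over $K$, then $z$ can be taken over $K$. If $N$
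also has rank 1, then $N_{tt}=N_{t0}N_{0t}$, so $z$ satisfies \eqref{eq:products}.

Conversely, for any solution $z$ of the linear equations, $\cN_F$ contains
\[
\begin{pmatrix}1\\(z_{\alpha_t})_t\end{pmatrix}
\begin{pmatrix}1\\(z_{\beta_t})_t\end{pmatrix}^{\T}
+
\begin{pmatrix}0\\(z_{\gamma_t}-z_{\alpha_t}z_{\beta_t})_t\end{pmatrix}
\begin{pmatrix}0\\\one\end{pmatrix}^{\T}.
\]
This matrix has rank at most 2, and it has rank 1 if $z$ satisfies
\eqref{eq:products}. So we can compute a rational point of $\cN_F$ of rank at most
2, and $\mrank_K(\cN_F)=1$ exactly when $F$ is solvable over $K$. Replace every
matrix of $\cN_F$ by its direct sum with the identity of order $k-1$, and apply
Theorem~\ref{thm:main}. This gives $G$ and both hardness statements.

For the other direction, fix a rational game $G$. The condition
\[
\rank(A+B)\leq k\quad\text{and}\quad\Phi(A,B)=\Phi(G)
\]
is a first-order formula over the ordered field $\R$ in the entries of $A$ and $B$.
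By Tarski's theorem \cite{tarski}, its satisfiability over $\R$ is decidable; this
holds for $k=0$ as well. By the same theorem, one can compute an equivalent formula
built by conjunction and disjunction from conditions $p=0$ and $p>0$, with integer
polynomials $p$. By Lagrange's four-square theorem, a rational number $p$ is
positive exactly when $p\,(w_1^2+w_2^2+w_3^2+w_4^2)=1$ has a rational solution.
Replace each inequality in this way, with new variables. Then express conjunctions
by sums of squares and disjunctions by products. The resulting polynomial has a
rational zero exactly when $\srank_\Q(G)\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For $G_1$, use the preceding construction with $k=1$ and the system $z_0=2$,
$z_{t-1}z_{t-1}=z_t$ for $t\in[d]$. This system has a rational solution, and every
rank-1 matrix in $\cN_F$ has $N_{dd}=2^{2^d}$. Suppose that all numerators and
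denominators in an equivalent rational rank-1 game have absolute value at most
$2^\beta$. A nonzero signed sum of four payoffs then has absolute value between
$2^{-4\beta}$ and $2^{\beta+2}$. Theorem~\ref{thm:main}(2) gives $2^d\leq5\beta+2$.

For $G_2$, replace the equation $z_0=2$ by $z_d=2$. The system is solvable over $K$
exactly when $K$ contains a root of $z^{2^d}-2$. This polynomial has a real root and
is irreducible over $\Q$ by Eisenstein's criterion. In particular, the integer game
$G_2$ has rank exactly 2.

For $G_3$, let $\cN$ consist of the matrices $(w_{i+j})_{0\leq i,j<d}$ with $w_0=1$
and $w_{t+d}=2w_t$. A rational point is obtained from $w_1=\dots=w_{d-1}=0$. Put
$\theta=2^{1/d}$. The choice $w_t=\theta^t$ gives a matrix of rank 1. If $w$ is
rational, then $\Lambda(\theta^t)=w_t$ defines a $\Q$-linear form on the field
$\Q(\theta)$, and the matrix represents the bilinear form $(f,g)\mapsto\Lambda(fg)$.
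This form is nonsingular, since $\Lambda(ff^{-1})=1$ for $f\neq0$. So every rational
matrix in $\cN$ has rank $d$, and Theorem~\ref{thm:main}(3) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, there is an integer
polynomial $p(t,z)$ such that the set of integers $t$ for which $p(t,z)=0$ has an
integer solution is undecidable. Fact~\ref{fact:bb} turns it into one fixed system
$F(t,z')$ whose solvability over $\Q$, for a given integer $t$, is undecidable.

Apply the construction of Theorem~\ref{thm:decision} with $k=1$. The value of $t$
affects only the coefficients of the system. So the order of the matrices in $\cN_F$
is bounded independently of $t$. By Theorem~\ref{thm:main}(1), the games have only
finitely many sizes, and by Theorem~\ref{thm:main}(3) none is equivalent to a
zero-sum game. The problem must be undecidable for at least one of these sizes.

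Equivalence of two given rational games is decidable by Tarski's theorem. A
computable length bound would therefore decide the problem by exhaustive search.
\end{proof}

\section{Conclusion}

Equivalence to a rank-1 game through a PAT is governed by one quadratic equation.
We have shown that equivalence in the full sense is governed by arbitrary polynomial
equations, even for games of rank 2 whose equilibria are regular and known. Granting
the recent solution of Hilbert's tenth problem over $\Q$, every terminating procedure
that searches for an equivalent rational rank-1 game must miss some games that have
one.

These results concern finding the equivalent game, and give no lower bound for
finding an equilibrium. Two questions remain open here. We have not determined the
exact complexity of $\SER_1(\R)$, where a candidate game must also be checked for
additional equilibria. We have also not shown that the hard games can be made
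nondegenerate, which is a stronger requirement than having only regular equilibria.

\appendix

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:pat}]
Put $Z=A+B-C$, $u_j=Z_{1j}$ and $v_i=Z_{i1}-Z_{11}$. Then $Z=\one u^\T+v\one^\T$. The
game $(A-\one u^\T,B-v\one^\T)$ is over $K$ and has payoff sum $C$. Differences of
rows of $A$ and differences of columns of $B$ are unchanged. The NE and their
regularity depend only on these differences.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For nonempty sets $I'$ of rows and $J'$ of columns, consider the following linear
program in $x\in\Delta_{I'}$, $y\in\Delta_{J'}$ and $\zeta\geq0$. Minimize $\zeta$
subject to these constraints in $\Gamma$: against $y$, no row earns more than
$\zeta$ above any row of $I'$; and against $x$, no column earns more than $\zeta$
above any column of $J'$. The optimum is attained at a vertex. By Cramer's rule, it
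is either zero or at least $2^{-b}$, where $b$ is a fixed polynomial in the encoding
length of $\Gamma$.

Choose $\delta>0$ satisfying three conditions.
\begin{enumerate}[label=(\roman*)]
\item $2\delta<2^{-b}$.
\item At each profile of $\cE$ and each pure profile in $I\times J$, every pure
strategy that is not a best response in $\Gamma$ falls short by more than $2\delta$.
\item For each profile of $\cE$, the two square linear systems in the definition of
regularity remain nonsingular when the payoffs change by at most $\delta$.
\end{enumerate}
A nonsingular matrix $Z$ of order $n$ remains nonsingular when each entry changes by
less than $1/(n^2\max_{i,j}|(Z^{-1})_{ij}|)$. So such a $\delta$ is computable in
polynomial time.

Let $\Gamma'$ be as in the statement. Each profile of $\cE$ is balanced in
$\Gamma'$, so by (ii) and (iii) it is a regular NE. By (ii), at every profile in
$\Delta_I\times\Delta_J$ all best responses in $\Gamma'$ lie in $I$ and $J$. Hence
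each NE of the subgame is an NE of $\Gamma'$, and regularity is preserved.

Conversely, let $(x',y')$ be an NE of $\Gamma'$ with supports $I'$ and $J'$. It is
feasible for the linear program with $\zeta=2\delta$, so the optimum is zero by (i).
Thus $\Gamma$ has an NE $(x,y)$ with $\supp x\subseteq I'$ and $\supp y\subseteq J'$,
at which all strategies in $I'$ and $J'$ are best responses. If
$(x,y)\in\Delta_I\times\Delta_J$, then $I'\subseteq I$ and $J'\subseteq J$, so
$(x',y')$ is an NE of the subgame. If $(x,y)\in\cE$, then regularity gives
$I'=\supp x$ and $J'=\supp y$. Both profiles are balanced in $\Gamma'$, so (iii)
gives $(x',y')=(x,y)$.
\end{proof}

\section{The Case of Rank Zero}\label{app:zero}

The argument is in the spirit of the classical description of the solution sets of
zero-sum games \cite{bks}.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let the rational game $G$ be equivalent to $(Z,-Z)$, which we may take to have value
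zero. Then $\Phi(G)=X\times Y$, where $X$ is the polytope of mixed strategies with
$Z^\T x\geq0$ and $Y$ is the polytope of those with $Zy\leq0$. Since $\Phi(G)$ is a
finite union of rational polytopes, the vertices of $X$ and $Y$ are rational.

Consider the matrices $\tilde Z$ such that $\tilde Z^\T x$ vanishes wherever $Z^\T x$
does, and $\tilde Zy$ vanishes wherever $Zy$ does, for all vertices $x$ of $X$ and
$y$ of $Y$. They form a linear space defined over $\Q$ that contains $Z$. Choose a
rational $\tilde Z$ in this space, close to $Z$. Then $\tilde Z^\T x$ and $Z^\T x$
have the same signs at all vertices of $X$, and hence on all of $X$. The same is
true on $Y$. So $\tilde Z$ has value zero, and all strategies in $X$ and $Y$ are
optimal for it.

We show that there are no other optimal strategies. By strict complementarity
\cite{gt}, there is a pair $(x^*,y^*)\in X\times Y$ such that $x^*_i>0$ exactly when
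$(Zy^*)_i=0$, and $y^*_j>0$ exactly when $(Z^\T x^*)_j=0$. Every optimal row strategy
for $\tilde Z$ forms an NE with $y^*$, so it lies in
\[
\mathcal{A}(\tilde Z)=\{x:\ \one^\T x=1,\ x=0\text{ outside }\supp x^*,\
\tilde Z^\T x=0\text{ on }\supp y^*\}.
\]
The space $\mathcal{A}(Z)$ is the affine hull of $X$, because all remaining
inequalities are strict at $x^*$. The space $\mathcal{A}(\tilde Z)$ contains $X$. Its
dimension is no larger than that of $\mathcal{A}(Z)$, because a small perturbation
cannot lower the rank of a matrix. So the two spaces are equal.

Within this space, each facet of $X$ is defined by an inequality $x_i\geq0$ or
$(Z^\T x)_j\geq0$. In the second case, $(\tilde Z^\T x)_j$ vanishes on that facet and
is positive on the rest of $X$, so it defines the same half-space. Hence every
optimal row strategy for $\tilde Z$ lies in $X$. The same argument applies to $Y$,
and so $\Phi(\tilde Z,-\tilde Z)=\Phi(G)$.

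Thus $\SER_0(\Q)$ coincides with $\SER_0(\R)$, which is decidable by Tarski's
theorem.
\end{proof}

\end{document}
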